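# Equal accessibilities without thermal noise in the unary encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

We study networks that compress $N$ unary patterns into $R=\lceil\log_2N\rceil$ threshold units, and ask whether the resulting memories can be equally accessible from a random input. For the standard solution, an asymptotic product law is obtained for general $N$. It shows that, for almost every $N$, nearly all inputs fall into just $N^{1/2+o(1)}$ memories. For every $N\ge2^{32}$ we then construct a noiseless encoder in which each of the $2^R$ hidden states receives exactly $2^{N-R}$ inputs. For such $N$ equal to a power of two, it has no spurious states. For any large $N$, if the hidden codes may be chosen freely, every memory can be given accessibility $(1+o(1))/N$.

## 1 Introduction.

A feed-forward network is designed on a small set of patterns, but it responds to every input. Its hidden layer therefore divides the input space into basins. The relative size of a basin is called the accessibility of the corresponding memory [Hopfield et al 83], and two networks that solve the same task may have very different accessibilities.

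A simple setting for this phenomenon is the encoder problem [Ackley et al 85], where $N$ patterns, each with one active unit, must pass through $R=\lceil\log_2N\rceil$ hidden units. Elizalde, Gómez and Romeo gave an explicit solution with weights $\pm1$ and computed its accessibilities for $N=2^R$ [Elizalde et al 91]. Some inputs make a field vanish in that network, giving spurious states. They observed that settling these ties by a convention, or by shifting the thresholds, favours some memories over others, whereas thermal noise keeps all memories equiprobable on average. They proposed the dependence of the accessibilities on $N$ and on the chosen solution as a subject for further work.

Their joint frequencies of vanishing fields include the number of first-order correlation-immune Boolean functions, whose asymptotics are now known [Denisov 92, Canfield et al 10]. The encoder has also been solved under a margin constraint [Elser 19], and the sizes of threshold encoders for general alphabets have been bounded [Melkman et al 20]. We know of no treatment of the accessibilities for general $N$, nor of the following question: *is noise really necessary, or can a deterministic encoder share out all $2^N$ inputs exactly evenly?*

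Geometrically, we want $R$ hyperplanes that cut the vertices of the $N$-cube into $2^R$ equal parts and place the $N$ neighbours of one vertex in prescribed parts. Each requirement is easy to meet on its own. The equipartition results for continuous measures that go back to [Grünbaum 60] control neither the prescribed points nor the vertices lying on a hyperplane.

In section 2 we find the asymptotic accessibilities of the standard solution, and the precise condition on $N$ under which they approach equality. In section 3 we show that exact equality is attainable without noise for every $N\ge2^{32}$. We also show that a change of hidden codes makes the unused states asymptotically negligible. Section 4 contains the conclusions, and two lemmas are proved in the appendixes.

## 2 The standard encoder.

Number the input units $k=0,\dots,N-1$, and let $\xi^k\in\{\pm1\}^N$ be the pattern whose only plus sign is at $k$. For $0\le k<2^R$, define $C(k)\subset\{1,\dots,R\}$ by $k=\sum_{j\in C(k)}2^{j-1}$. The hidden state $\sigma^k$ has $\sigma^k_j=+1$ for $j\in C(k)$ and $-1$ otherwise. An *encoder* is a system of fields

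$$h_j=\sum_k\omega_{jk}\xi_k-\theta_j,\qquad \sigma_j=\operatorname{sign}h_j,\qquad j=1,\dots,R,$$

that sends $\xi^k$ to $\sigma^k$ for every $k<N$. These $N$ states are the *memories*. The accessibility $A(\sigma)$ is the probability that a uniformly random input yields $\sigma$.

The standard solution of [Elizalde et al 91] is $\omega_{jk}=\sigma_j^k$, $\theta_j=-\sum_{k<N}\sigma_j^k$. As a function of $k$, the sign $\sigma_j^k$ has period $2^j$, with minus signs on the first half of each period. Complete periods cancel, so

$$\theta_j=d_j:=\operatorname{dist}(N,2^j\mathbb Z),\qquad d_1\le d_2\le\dots\le d_R. \tag{2.1}$$

For $i<j$, the sign $\sigma_j^k$ is constant on each period of $\sigma_i^k$. Hence

$$\Big|\sum_{k<N}\sigma_i^k\sigma_j^k\Big|=d_i. \tag{2.2}$$

### 2.1 Accessibilities for any number of units.

Let $\Phi$ be the standard normal distribution function, and put $p_j=\Phi(-d_j/\sqrt N)$.

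**Theorem 1:** *For the standard solution,*

$$\sum_{\sigma\in\{\pm1\}^R}\Big|A(\sigma)-\prod_{\sigma_j=+1}p_j\prod_{\sigma_j=-1}(1-p_j)\Big|=O(N^{-1/9}). \tag{2.3}$$

*This holds however vanishing fields are treated. It also holds at any fixed inverse temperature $\beta>0$, where unit $j$ is on with probability $1/(1+e^{-2\beta h_j})$.*

**Proof:** We use Yurinskii's coupling, in the form given in [Pollard 02, chapter 10]. Let $S$ be a sum of independent centred vectors $X_k\in\mathbb R^R$, let $\delta>0$, and put $B=R\delta^{-3}\sum_k E|X_k|^3$. Then $S$ can be coupled with a centred Gaussian vector $S'$ of the same covariance so that

$$P(|S-S'|>3\delta)\le C_0B\,(1+|\ln B|/R),$$

where $C_0$ is an absolute constant.

Take $X_k=\xi_k\sigma^k$ and $\delta=N^{3/8}$, so that $B=R^{5/2}N^{-1/8}$. Each Gaussian field $h_j'=S_j'-d_j$ has variance $N$, and lies in $[-4\delta,4\delta]$ with probability $O(N^{-1/8})$. Thus, outside an event of probability $O(R^{5/2}N^{-1/8})$, every $h_j$ has the sign of $h'_j$ and modulus greater than $\delta$. Ties do not occur there, and thermal noise changes a sign with probability at most $Re^{-2\beta\delta}$.

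It remains to compare the signs of the $h'_j$ with independent ones. A unit with $d_j>\sqrt N\ln N$ is on with probability at most $e^{-(\ln N)^2/2}$ under either law, so it may be discarded. By (2.2), the correlation matrix of the remaining fields is $I+Z$, where $Z$ has zero diagonal and entries of modulus at most $(\ln N)/\sqrt N$. Their relative entropy with respect to independent fields with the same marginals is

$$-\tfrac12\ln\det(I+Z)=O\big(R^2(\ln N)^2/N\big).$$

Pinsker's inequality now gives (2.3). ∎

### 2.2 The loss of memories.

Let $\Delta=d_{R-1}$, which is the distance from $N$ to the nearest power of two. Let $M$ be the least number of hidden states whose accessibilities add up to at least $1/2$. We write $H$ for the binary entropy.

**Corollary:** *For the standard solution, as $N\to\infty$:*

*a) $\sum_{k<N}|A(\sigma^k)-1/N|\to0$ if and only if $\Delta=o\big(\sqrt{N/\log N}\big)$.*

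*b) If $\Delta/\sqrt N\to t<\infty$, then $M=N^{\frac12+\frac12H(\Phi(-t))+o(1)}$.*

*c) Always $M=\Omega(\sqrt N)$. Outside a set of integers $N$ of density zero, the first $\sqrt N\log_2N$ memories have total accessibility $1-o(1)$.*

**Proof:** By Theorem 1 we may work with the product law. For $j<R$ we have $d_j\le\min(\Delta,2^{j-1})$, with $d_j=\Delta$ once $2^{j-1}\ge\Delta$.

a) Under the stated condition, $\sum_{j<R}(p_j-\frac12)^2\to0$. The first $R-1$ units therefore approach independent fair signs in total variation. Further, $p_R\to\frac12$ if $N$ is near $2^R$, and $p_R\to0$ if it is near $2^{R-1}$. In both cases the law approaches the uniform law on the memories.

Conversely, unit $R-1$ is on in a fraction $\frac12-\Delta/(2N)\ge\frac14$ of the memories, so convergence forces $\Delta=O(\sqrt N)$. Under the uniform law on the memories, the first $R-1$ units are then close to independent fair signs. Under the product law, at least $R/3$ of them have $p_j=\Phi(-\Delta/\sqrt N)$. The central limit theorem, applied to the number of these units that are on, distinguishes the two laws unless $\Delta\sqrt{R/N}\to0$.

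b) We have $p_j=\frac12-o(1)$ for $j\le R/2-\sqrt R$, and $p_j=\Phi(-t)+o(1)$ for $R/2+\sqrt R\le j<R$. Minus the binary logarithm of the probability of a random state thus has mean $\frac R2(1+H(\Phi(-t)))+o(R)$. Its variance is $O(R)$, and Chebyshev's inequality gives the claim.

c) No state has product probability above $\prod_{j\le R/2}(\frac12+2^{j-1}/\sqrt N)=O(N^{-1/2})$. This proves the first assertion.

For the second, average over $2^{R-1}<N\le2^R$. For $j<R$ the residue of $N$ modulo $2^j$ is uniform, so the mean of $p_j$ is at most

$$2^{1-j}\sum_{d\ge0}\Phi(-d\,2^{-R/2})=O(2^{R/2-j}).$$

The same bound holds for $p_R\le p_{R-1}$. Let $J$ be the largest integer with $2^J\le(R-1)2^{(R-1)/2}$. A state $\sigma^k$ with $k\ge2^J$ has some unit $j>J$ on, and the mean of $\sum_{j>J}p_j$ is $O(1/R)$. Markov's inequality finishes the proof. ∎

For example, $N=10^6$ gives $d_{15}=15808$. By (2.1) and Hoeffding's inequality, all but a fraction $10^{-50}$ of the inputs end up, at zero temperature, in the first $16384$ of the million memories.

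## 3 Equal accessibilities at zero temperature.

For $N=2^R$, the noisy network owes its equal accessibilities to a symmetry. Exchanging the inputs whose numbers differ only in digit $j$ reverses $h_j$ and preserves the other fields. No deterministic network with binary units can share this symmetry, because the all-minus input is fixed by the exchange.

Nevertheless, for $N=4$ one may take

$$\sigma_1=\operatorname{sign}(\xi_1-\xi_2+\xi_3),\qquad\sigma_2=\operatorname{sign}(-\xi_1+\xi_2+\xi_3).$$

This is an encoder. Its four accessibilities are equal, since $\sigma_1$, $\sigma_2$ and $\sigma_1\sigma_2=\xi_1\xi_2$ all have mean zero. In general, $2^R-1$ such means must vanish at once.

**Theorem 2:** *For every $N\ge2^{32}$ there is an encoder with $R=\lceil\log_2N\rceil$ hidden units whose fields never vanish, and for which every hidden state is produced by exactly $2^{N-R}$ inputs.*

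We start from a reference network with equal accessibilities, and modify it on a small set of inputs so that it becomes an encoder. The resulting imbalance is cancelled on a second small set. Both changes must be built into the same $R$ linear fields.

The case $N=2^{R-1}+1$ follows from the case $N-1$, by adding a hidden unit that copies the new input. We therefore assume $N\ge2^{R-1}+2$ and $R\ge32$.

### 3.1 The network.

Write $x_k=(1+\xi_k)/2$ and $\bar x_k=1-x_k$. We use two classical devices of threshold logic (see [Muroga 71]).

**a) Lists.** Let $F_1,\dots,F_r$ be affine forms with no common zero on the cube. The sign of the first nonzero one is the sign of $\sum_i\lambda^{r-i}F_i$, for $\lambda$ large enough. A list thus defines a threshold function, equal to $1$ when that sign is positive and to $0$ otherwise.

**b) Odd extension.** Let $f$ be a threshold function with a nowhere vanishing field $\sum_k w_k\xi_k+c$, in which input $r$ does not occur. The field $\sum_kw_k\xi_k-c\,\xi_r$ is odd and never vanishes. Its unit is on precisely when

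$$x_r=0\text{ and }f(x)=1,\qquad\text{or}\qquad x_r=1\text{ and }f(\bar x)=0. \tag{3.1}$$

Now put

$$t=R^2(R+1),\qquad m=(t+1)(4R+1).$$

Choose distinct inputs and name their $0/1$ variables as follows. Here $i,j\le R$, $i\ne j$ and $l\le m$.

| Variable | Condition on its input number $k$ |
|---|---|
| $z_j$ | $C(k)=\{j\}$ |
| $q_j$ | $j\in C(k)$ |
| $g_{ij}$ | $i,j\notin C(k)$ |
| $a_{jl},\ a'_{jl}$ | $j\notin C(k)$ |

To see that this is possible, first take the $z_j$, and use $k=2^{R-1}+1$ for $q_R$. Each remaining condition is met by at least $2^{R-3}$ numbers below $2^{R-1}$, while the total required is

$$R(R+1+2m)\le11R^5\le2^{R-3}.$$

The inputs not chosen are called *ordinary*. There are more than two of them.

For each $j$, divide the inputs other than $z_1,\dots,z_R$ into three sets:

- $P_j$ consists of $q_j$ and all the $g_{ji}$, $a_{jl}$ and $a'_{jl}$;
- $G_j$ consists of the $g_{ij}$;
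- $K_j$ consists of the rest, and $n_j$ denotes the number of its inputs that are on.

The sets $P_1,\dots,P_R$ are disjoint. Let $f_j$ be given by the list

$$\begin{array}{ll}
\text{(i)}&-\sum_{i\ne j}g_{ji},\\[2pt]
\text{(ii)}&q_j-a_{jl}-a'_{jl},\quad l=1,\dots,m,\\[2pt]
\text{(iii)}&n_j+q_j-1,\\[2pt]
\text{(iv)}&(R-1)q_j-\sum_{i\ne j}g_{ij},\\[2pt]
\text{(v)}&\sum_{k\in K_j}\sigma_j^kx_k,\\[2pt]
\text{(vi)}&\Lambda_j(a_{j1},\dots,a_{jm},z).
\end{array} \tag{3.2}$$

The affine form $\Lambda_j$ will be chosen later. It never vanishes and does not involve $z_j$. Hidden unit $j$ is the odd extension of $f_j$ by the input $z_j$.

The *reference network* is obtained in the same way from the functions $f_j^0$, whose lists consist of (i), (ii) and the constant $1$. Its units are odd functions of the disjoint sets $P_j\cup\{z_j\}$. They are therefore independent fair signs, and every state of the reference network has $2^{N-R}$ preimages.

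### 3.2 The exceptional inputs.

Write $x=(y,z)$, and identify $y$ with its set of active inputs. The functions $f_j$ and $f_j^0$ can differ only when (i) and (ii) all vanish. Then $f_j^0=1$, and there are two cases.

1. If $q_j=0$, all of $P_j$ is off. For $n_j\ge2$, form (iii) gives $f_j=1$. For $n_j\le1$, forms (iii) and (iv) give $f_j=0$, unless $y=\{k\}$ with $k\in K_j$. In that event (v) gives $f_j=1$ exactly when $j\in C(k)$.

2. If $q_j=1$, then $a'_{jl}=1-a_{jl}$ for all $l$. Forms (iii) and (iv) give $f_j=1$, unless $n_j=0$ and all of $G_j$ is on. In that event $\Lambda_j$ decides.

Let $E$ be the set of $y$ such that, for some $j$, all of $P_j$ is off and $n_j\le1$. It contains every $y$ with at most one active input, and

$$|E|\le RN2^{R-1}. \tag{3.3}$$

Let $D_j$ be the set of $y$ on which $\Lambda_j$ decides. Its $2^m$ elements are parametrized by $(a_{j1},\dots,a_{jm})$.

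An element of $D_j$ meets every $P_i$, and has $q_i=0$ for $i\ne j$. Hence $E,D_1,\dots,D_R$ are disjoint. Call their union $Y$, and let $\bar Y=\{\bar y:y\in Y\}$. Each $y\in Y$ has at most one ordinary input on, so $Y\cap\bar Y=\emptyset$. By (3.1), the two networks agree whenever $y\notin Y\cup\bar Y$.

For $y\in Y$ and any $j$, at most two of the $R-1$ inputs $g_{ji}$ are on. Form (i) is then negative at $\bar x$, and (3.1) simplifies:

$$\text{for }y\in Y,\quad\text{unit }j\text{ is on}\iff z_j=1\text{ or }f_j(x)=1. \tag{3.4}$$

The same holds in the reference network, with $f_j^0$ in place of $f_j$.

We can now check the unary patterns.

- If the active input is $z_i$, then $y=\emptyset$ and every $f_j$ vanishes. Only unit $i$ is on, as required.
- If it lies in $P_j$, form (i) or (ii) gives unit $j$ the value prescribed by the table.
- If it lies in $G_j$, form (iii) turns unit $j$ off, again as prescribed.
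- If it lies in $K_j$, form (v) gives the correct digit.

So the network is an encoder, whatever the $\Lambda_j$ may be.

### 3.3 Cancelling the imbalance.

Denote a hidden state by $s\in\{\pm1\}^R$. Let $L(s)$ be the number of inputs with $y\in Y$ that our network sends to $s$, minus the same number for the reference network. Both networks are odd, so the inputs with $y\in\bar Y$ contribute $L(-s)$. The number of preimages of $s$ is therefore

$$2^{N-R}+L(s)+L(-s), \tag{3.5}$$

and it suffices to make $L$ an odd function. From now on we identify functions of $s$ with functions of $z$ through $s_j=2z_j-1$.

**a) The contribution of $E$.** For $y\in E$, the sets

$$F(y)=\{j:f_j=1\},\qquad F^0(y)=\{j:f_j^0=1\}$$

depend neither on $z$ nor on the $\Lambda_j$. If the units in a set $C$ are forced on and the others copy $z$, the number of $z$ that give the state $s$ is

$$U_C(s)=\prod_{i\in C}(1+s_i).$$

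By (3.4), the contribution of $E$ to $L$ is

$$L_E=\sum_{y\in E}\big(U_{F(y)}-U_{F^0(y)}\big).$$

This is a multilinear polynomial with integer coefficients and no constant term. Grouping its monomials by their largest index, we write

$$L_E=\sum_{j=1}^Rs_jQ_j(z_1,\dots,z_{j-1}). \tag{3.6}$$

Put $V=2^{4R}$. A *step for unit $j$* is a function $c\,[\ell(z)\ge0]$, where the bracket is $1$ if the inequality holds and $0$ otherwise. Here $c$ is an integer, and $\ell$ is an affine form with integer coefficients that does not involve $z_j$ and satisfies $|\ell|<V$ on the cube.

**Lemma 1:** *Each $Q_j$ in (3.6) satisfies $|Q_j|<V$ and is a sum of $R(R+1)$ steps for unit $j$.*

**b) The contribution of $D_j$.** For $y\in D_j$ and $i\ne j$, the input $g_{ij}$ is on. So $f_i=f_i^0=0$, and unit $i$ copies $z_i$ in both networks. Unit $j$ is on in the reference network. In ours, it is off exactly when $z_j=0$ and $\Lambda_j<0$. The contribution of $D_j$ is therefore $-s_jW_j(z)$, where

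$$W_j(z)=\#\{a\in\{0,1\}^m:\Lambda_j(a,z)<0\}.$$

Altogether,

$$L=\sum_js_j(Q_j-W_j). \tag{3.7}$$

A count such as $W_j$ is monotone in each $z_i$, so it cannot be prescribed freely. We shall instead make it equal to $Q_j$ plus a steep affine function, with slopes that cancel between each pair of units.

**Lemma 2:** *Suppose that each $Q_j$ is a sum of steps for unit $j$, that $|Q_j|<V$, and that there are $t$ steps in all. With $m=(t+1)(4R+1)$, there are nowhere vanishing affine forms $\Lambda_j(a,z)$, with $\Lambda_j$ independent of $z_j$, such that*

$$\sum_js_j(W_j-Q_j)=\sum_j\gamma_js_j$$

*for some constants $\gamma_j$.*

The lemmas are proved in appendixes A and B. Since the $Q_j$ do not depend on the $\Lambda_j$, we may use the forms of Lemma 2 in (3.2). Then $L$ is odd by (3.7), and (3.5) proves Theorem 2. ∎

For $N=2^R$, attach the output units $\operatorname{sign}(\sum_j\sigma_j^k\sigma_j-R+1)$ of [Elizalde et al 91]. The resulting network turns every input into a unary pattern, and each unary pattern occurs exactly $2^N/N$ times.

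### 3.4 Avoiding the unused states.

When $N<2^R$, Theorem 2 gives the memories equal accessibilities, but a fraction $1-N/2^R$ of the inputs reach unused states. This fraction can be made to tend to zero, with no extra hidden units, if we give up the binary numbering of the memories.

**Theorem 3:** *For every sufficiently large $N$ there are $R=\lceil\log_2N\rceil$ threshold units, with nowhere vanishing fields, that send the unary patterns to $N$ distinct states, each of accessibility $\big(1+O(2^{-\sqrt R})\big)/N$.*

**Proof:** Put $p=N/2^R>\frac12$ and $b=\lfloor\sqrt R\rfloor-1$. Start with $\rho=1$. For $r=2,\dots,b$ in turn, multiply $\rho$ by $1-2^{-r}$ as often as possible while keeping $\rho\ge p$. After stage $r$,

$$(1-2^{-r})\rho<p\le\rho.$$

This also holds initially, with $r=1$. Since $(1-2^{-r})^3\le1-2^{1-r}$ for $r\ge2$, each factor is used at most twice.

For each use of the factor $1-2^{-r}$, set aside a new group of $r$ hidden units. This takes at most $b(b+1)\le R$ units. Let $\Pi$ be the set of states in which no group is entirely off. Then $|\Pi|=\rho2^R$, so

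$$(1-2^{-b})|\Pi|<N\le|\Pi|. \tag{3.8}$$

We sample $\Pi$ by rejection, in the manner of [von Neumann 51], using $2R$ rounds.

- A unit $j$ in a group $G$ receives a fresh input $x_{jl}$ in round $l$. Its $l$th form is $|G|x_{jl}-\sum_{i\in G\setminus\{j\}}x_{il}$. We assign to the input $x_{jl}$ a code in $\Pi$ in which $j$ is the only active unit of $G$.
- A unit $j$ outside the groups receives two fresh inputs in round $l$. Its $l$th form is $x_{jl}-x'_{jl}$. We assign to these inputs codes in $\Pi$ with unit $j$ on and off, respectively.

At most $4R^2$ codes are needed, and each condition is met by at least $|\Pi|/2^b$ codes. They can thus be chosen distinct. Give the remaining inputs further distinct codes in $\Pi$, and denote the code of input $k$ by $\tau^k$. End the list of unit $j$ with the form $\sum_k\tau_j^kx_k-\frac12$. Each $\xi^k$ is then sent to $\tau^k$.

Except with probability at most $R4^{-R}$, every unit is decided before its last form. On that event each group copies its first nonzero block of inputs, and the hidden state is uniform on $\Pi$. Hence $A(\tau^k)=1/|\Pi|+O(R4^{-R})$, and (3.8) gives the result. ∎

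## 4 Conclusions.

The equiprobability of memories in the standard encoder is fragile. It holds asymptotically only when $N$ is within $o(\sqrt{N/\log N})$ of a power of two, and a fixed level of thermal noise does not restore it elsewhere. For a typical $N$, only $N^{1/2+o(1)}$ memories are effectively reached.

The architecture imposes no such limitation. For every $N\ge2^{32}$, the same number of deterministic hidden units can encode the unary patterns with exactly equal accessibilities. In that range, noise is needed neither to remove the vanishing fields nor to make the memories equiprobable.

The bound $2^{32}$ has not been optimized, and we do not know whether Theorem 2 holds for every $N\ge2$. Our weights are very large and far from the standard ones; for $N=2^R$, it is open whether an arbitrarily small perturbation of the standard weights would suffice. For other $N$, it is open whether Theorem 3 has an exact version, with no unused state ever reached and basin sizes differing by at most one.

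## A Appendix: Proof of Lemma 1.

A term $U_C$ contributes $U_{C\cap\{1,\dots,j-1\}}$ to $Q_j$ if $j\in C$, and nothing otherwise. By (3.3),

$$|Q_j|\le2|E|\,2^{R-1}\le R\,2^{3R-1}<V.$$

The check of the unary patterns in section 3.2 gives $F(\{k\})=C(k)$ for every input $k$ other than the $z_i$. Consequently,

$$L_E=\sum_{k=0}^{N-1}U_{C(k)}+T,\qquad T=\sum_{y\in E,\ |y|\ne1}U_{F(y)}-\sum_{y\in E}U_{F^0(y)}-\sum_{i=1}^RU_{\{i\}}.$$

We claim that $T$ is symmetric in $s_1,\dots,s_R$. Let a permutation $\pi$ of the hidden units act on the variables by

$$q_j\mapsto q_{\pi j},\qquad g_{ij}\mapsto g_{\pi i,\pi j},\qquad a_{jl}\mapsto a_{\pi j,l},\qquad a'_{jl}\mapsto a'_{\pi j,l},$$

fixing the ordinary inputs. This action preserves $E$ and $|y|$, and carries the forms (i)–(iv) of unit $j$ to those of unit $\pi j$. These forms determine $F^0(y)$ for all $y\in E$, and $F(y)$ when $|y|\ne1$. The claim follows. The contribution of $T$ to $Q_j$ is thus an integer-valued function of $z_1+\dots+z_{j-1}$.

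Next, split $\{0,\dots,N-1\}$ into at most $R$ dyadic intervals. In one such interval the first $r$ digits are free, and the higher digits equal to $1$ form a fixed set $B$. Its contribution to $\sum_kU_{C(k)}$ is

$$\prod_{i\le r}(2+s_i)\prod_{i\in B}(1+s_i).$$

Its contribution to $Q_j$ is then

$$3^{z_1+\dots+z_{j-1}}\quad\text{if }j\le r,\qquad\quad 3^{z_1+\dots+z_r}\prod_{i\in B,\ i<j}2z_i\quad\text{if }j\in B,$$

and zero otherwise.

So $Q_j$ is a sum of at most $R+1$ functions of the form

$$\varphi(z_1+\dots+z_n)\prod_{i\in B'}z_i,$$

with $\varphi$ integer-valued, $n<j$ and $B'\subset\{n+1,\dots,j-1\}$. Setting $\varphi(-1)=0$, such a function equals

$$\sum_{w=0}^{n}\big(\varphi(w)-\varphi(w-1)\big)\Big[z_1+\dots+z_n-w-R\sum_{i\in B'}(1-z_i)\ge0\Big].$$

These are at most $R$ steps, whose forms are bounded in modulus by $R^2+R<V$. Adding steps with coefficient zero brings the total to $R(R+1)$. ∎

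## B Appendix: Proof of Lemma 2.

Number the steps $\nu=1,\dots,t$. Let step $\nu$ belong to unit $j_\nu$, with coefficient $c_\nu$ and form

$$\ell_\nu(z)=\alpha_{\nu0}+\sum_{i\ne j_\nu}\alpha_{\nu i}z_i.$$

For every unit $j$, define

$$\ell_{\nu j}=\ell_\nu\quad\text{if }j=j_\nu,\qquad\quad\ell_{\nu j}=-\alpha_{\nu j}z_{j_\nu}\quad\text{if }j\ne j_\nu.$$

Since $|\ell_\nu|\le V-1$, we have $|\alpha_{\nu j}|\le2V-2$. We may therefore add an integer constant to each $\ell_{\nu j}$ with $j\ne j_\nu$ so that $|\ell_{\nu j}|<V$ in all cases. No $\ell_{\nu j}$ involves $z_j$. The identity

$$s_jz_i-s_iz_j=\tfrac12(s_j-s_i)$$

shows that, for each $\nu$,

$$\sum_js_j\,\ell_{\nu j}(z)\quad\text{is a homogeneous linear function of }s. \tag{B.1}$$

Divide the $m$ bits of $a$ into $t+1$ blocks of length $4R+1$. Read each block as a binary number and subtract $V$. This gives counters $u_1,\dots,u_{t+1}$, each affine in $a$ and ranging over $\{-V,\dots,V-1\}$. The quantity $[u_\nu\ge0]$ is the leading bit of block $\nu$, so it too is affine in $a$.

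Let $\Lambda_j$ be an affine form representing the list

$$u_1-\ell_{1j}(z),\quad\dots,\quad u_t-\ell_{tj}(z),\quad u_{t+1}+\tfrac12-\sum_{\nu:\,j_\nu=j}c_\nu[u_\nu\ge0].$$

The last entry never vanishes. Fix $z$, and count the $a$ for which the first nonzero entry is negative.

If that entry has index $\nu\le t$, the earlier counters are uniquely determined. There are $V+\ell_{\nu j}(z)$ choices for $u_\nu$, and the later counters are free.

If it is the last entry, then $u_\nu=\ell_{\nu j}(z)$ for all $\nu\le t$. The sum in that entry equals $Q_j(z)$, and there are $V+Q_j(z)$ choices for $u_{t+1}$.

Therefore

$$W_j(z)=Q_j(z)+V+\sum_{\nu=1}^t(2V)^{t+1-\nu}\big(V+\ell_{\nu j}(z)\big).$$

The factor $(2V)^{t+1-\nu}$ is the same for every unit. Multiplying by $s_j$, summing over $j$ and using (B.1) proves the lemma. ∎

## References

[Ackley et al 85] D. H. Ackley, G. E. Hinton and T. J. Sejnowski, A learning algorithm for Boltzmann machines, *Cognitive Science* 9 (1985) 147.

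[Canfield et al 10] E. R. Canfield, Z. Gao, C. Greenhill, B. D. McKay and R. W. Robinson, Asymptotic enumeration of correlation-immune boolean functions, *Cryptography and Communications* 2 (2010) 111.

[Denisov 92] O. V. Denisov, An asymptotic formula for the number of correlation-immune of order k Boolean functions, *Discrete Math. Appl.* 2 (1992) 407.

[Elizalde et al 91] E. Elizalde, S. Gómez and A. Romeo, Encoding strategies in multilayer neural networks, *J. Phys. A* 24 (1991) 5617.

[Elser 19] V. Elser, Learning without loss, arXiv:1911.00493.

[Grünbaum 60] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific J. Math.* 10 (1960) 1257.

[Hopfield et al 83] J. J. Hopfield, D. I. Feinstein and R. G. Palmer, 'Unlearning' has a stabilizing effect in collective memories, *Nature* 304 (1983) 158.

[Melkman et al 20] A. A. Melkman, S. Guo, W.-K. Ching, P. Liu and T. Akutsu, On the compressive power of Boolean threshold autoencoders, arXiv:2004.09735.

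[Muroga 71] S. Muroga, *Threshold Logic and its Applications*, Wiley, 1971.

[Pollard 02] D. Pollard, *A User's Guide to Measure Theoretic Probability*, Cambridge University Press, 2002.

[von Neumann 51] J. von Neumann, Various techniques used in connection with random digits, *Nat. Bur. Standards Appl. Math. Ser.* 12 (1951) 36.
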